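\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\congest}{\textsc{congest}\xspace}
\newcommand{\local}{\textsc{local}\xspace}
\newcommand{\MWHVC}{\textsc{mwhvc}\xspace}
\newcommand{\Cover}{\textsc{Cover}\xspace}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\deal}{deal}

\title{Round-Optimal Distributed Approximation for\\
Arbitrary Monotone Covering Constraints of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic distributed $(f+\eps)$-approximation algorithm for
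minimizing a positive linear cost under arbitrary closed monotone constraints,
each involving at most $f$ nonnegative real variables. Let $\Delta$ bound the
number of constraints per variable. For constants $f\ge2$ and $\eps\in(0,1]$,
the algorithm takes $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal.
Ben-Basat, Even, Kawarabayashi, and Schwartzman proved this bound for weighted
set cover. Our result includes covering integer programs with multiplicity
constraints, for which earlier round bounds grow with the coefficients or
with the network size.

For $f\ge2$, given unique identifiers and bounds on $\Delta$ and on the number
$n$ of variables, we also obtain a ratio strictly below $f$ in
$O(f\log(f\Delta)+f\log^*n)$ deterministic rounds. Already for set cover, this
improves on the known $f$-approximation in $O(f\log n)$ rounds. Both algorithms
run in \congest under polynomial size assumptions. Finally, for constant $f$
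and $\eps$, we obtain ratio $f+\eps$ in the optimal number of \local rounds when
each node has a continuous monotone submodular cost on its own variables and
takes part in at most $\Delta$ constraints, with $\Delta$ known.
\end{abstract}

\section{Introduction}
In the Minimum Weight Hypergraph Vertex Cover (\MWHVC) problem, one looks for a
cheapest set of vertices that meets every edge of a vertex-weighted hypergraph
$G=(V,E)$. If every edge has at most $f$ vertices, this is Weighted Set Cover
with frequency $f$. An edge $e$ imposes a very special constraint: $x(v)\ge1$
for some $v\in e$.

We study the \emph{Monotone Covering} problem of Koufogiannakis and
Young~\cite{KY13}, in which $e$ may impose any closed constraint on its real
variables that stays true when they increase. Examples are covering integer
and mixed integer programs with upper bounds on the variables, and nonlinear
requirements such as $x(u)x(v)\ge b$. Every vertex and every edge is a
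processor, and an edge communicates with its vertices in synchronous rounds.
Write $n=|V|$. Messages have $O(\log n)$ bits in the \congest model and any
length in the \local model.

Let $\Delta$ be the maximum degree of $G$. Kuhn, Moscibroda, and
Wattenhofer~\cite{KMW16} showed that approximating unweighted vertex cover in
graphs within any constant factor takes $\Omega(\log\Delta/\log\log\Delta)$
\local rounds. For constant $f$ and $\eps$, matching $(f+\eps)$-approximations
were found for weighted graphs~\cite{BCS17}, for unweighted
hypergraphs~\cite{EGM18}, and, by Ben-Basat, Even, Kawarabayashi, and
Schwartzman~\cite{BEKS18}, for \MWHVC. The same authors~\cite{BEKS19} later
obtained $O(\log_\alpha\Delta+\alpha f\log(f/\eps))$ rounds for any
$\alpha\ge2$, and hence ratio $f$ in $O(f\log n)$ rounds for polynomial
weights. \AA strand and Suomela~\cite{AS10} achieve ratio $f$ in
$O(f^2\Delta^2+f\Delta\log^*W)$ rounds, where $W$ is the largest weight. For
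graphs, Davies-Peck~\cite{Dav26} recently gave a randomized
$(2+\eps)$-approximation in $O(\log n/\log^2\log n)$ \local rounds for
constant $\eps$, which is faster when $\Delta$ is very large.

Less is known once the variables have large domains. The reduction from
covering integer programs to \MWHVC in~\cite{BEKS19} takes
\[
O\Bigl(\Bigl(1+\frac f{\log n}\Bigr)\Bigl(\frac{\log\Delta}{\log\log\Delta}
+(f\log M)^{1.01}\log(1/\eps)(\log\Delta)^{0.01}\Bigr)\Bigr)
\]
rounds, where $1/M$ is essentially the smallest normalized coefficient. For
general Monotone Covering, Koufogiannakis and Young~\cite{KY11} give a
randomized $f$-approximation in $O(\log^2|E|)$ \local rounds, which also
handles locally computable submodular costs. Decomposition methods give ratio
$1+\eps$ for covering integer programs in a number of \local rounds that is at
least logarithmic in $n$~\cite{RG20,CL23}.

In this paper, we show that the bound of~\cite{BEKS18} needs only monotonicity
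of the constraints, and that the $\eps$ in its ratio can be removed at a small
price. All our algorithms are deterministic. The \congest statements use the
size assumptions of Section~\ref{sec:input}.
\begin{enumerate}
\item \emph{Arbitrary constraints} (Theorem~\ref{thm:main}). For linear costs
we obtain ratio $f+\eps$ in
\[
O\Bigl(\Lambda+\frac{\log\Delta}{\log(2+(\log\Delta)/\Lambda)}\Bigr),
\qquad \Lambda\triangleq f\log(2f/\eps),
\]
\congest rounds. This is $O(\log\Delta/\log\log\Delta)$ whenever
$\Lambda=O((\log\Delta)^{0.99})$. The weights, coefficients, domain sizes, and
$n$ do not enter the bound.
\item \emph{A ratio below $f$} (Theorem~\ref{thm:below}). For linear costs and
$f\ge2$, given identifiers and bounds on $\Delta$ and $n$, we obtain ratio
$f-(f\Delta)^{-O(1)}$ in $O(f\log(f\Delta)+f\log^*n)$ \congest rounds.
\item \emph{Submodular costs} (Theorem~\ref{thm:sub}). Suppose that each vertex
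has a continuous monotone submodular cost on any number of its own variables,
and that $\Delta$ is known. We obtain ratio $f+\eps$ in
$O(\log\Delta/\log\log\Delta+f^3/\eps^2)$ \local rounds. This also holds in
\congest for Boolean variables with polynomial integer singleton costs and
$f=O(\log n)$.
\end{enumerate}
On \MWHVC itself, the first result matches~\cite{BEKS19}; the gain is that the
whole class of covering problems costs no more than set cover. The second
result improves the $f$-approximation of~\cite{BEKS19} even on \MWHVC. For
constant $f\ge2$ and linear costs, it also improves on the general algorithm
of~\cite{KY11} in ratio, time, and message size, without randomness. For large
$f$, the bound of~\cite{KY11} can be smaller than ours.

\subsection{Tools and techniques}
We use two known ingredients. As in~\cite{KY13}, an unsatisfied constraint
spends equal amounts on its variables, and the spending is charged to a
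variable that is still below its optimal value. As in~\cite{BEKS18}, the amount
spent in one iteration is called a \emph{deal} and is updated multiplicatively.

The algorithms of~\cite{KVY94,BEKS18,BEKS19} pace themselves by comparing the
load of a vertex with its weight. A general constraint provides no such
target, because the value that it needs from one variable depends on all the
others. We use \emph{extrapolation} instead. An edge computes how many more
iterations it would remain unsatisfied if all its variables kept their latest
growth rates, and it multiplies its deal by this number, which may be less
than $1$. All edges may safely do so at once (Claim~\ref{claim:packing}).

The missing targets are then chosen \emph{in hindsight}, in the analysis only.
Take the last tentative solution that violates the edge. A small multiplier at
any earlier time means that some variable had just covered a large part of its
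remaining distance to that solution. This cannot happen often, whatever the
shape of the constraint. Large multipliers are also rare, since the product of
all multipliers is $O(\Delta)$.

To get below $f$, we show that a solution whose ratio is close to $f$ has many
improving local moves, and we execute an independent set of them. Saving on an
independent set goes back to Hochbaum~\cite{Hoc83}. For submodular costs, we
combine the hindsight argument with an order statistic of past extrapolations.

\section{Problem Formulation}
Let $G=(V,E)$ be a hypergraph, possibly with parallel edges. Vectors are
compared coordinatewise. A \emph{monotone constraint} on $e$ is a nonempty
closed set $S_e\subseteq\mathbb R_{\ge0}^e$ such that $x\in S_e$ and $x'\ge x$
imply $x'\in S_e$. For a vector indexed by $V$, membership in $S_e$ refers to
its restriction to $e$. The Monotone Covering problem is the following.

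\medskip
\begin{tabular}{ll}
\textbf{Input:} & $G$, weights $w(v)>0$, and a monotone constraint $S_e$ for each $e\in E$.\\
\textbf{Output:} & $x\in\mathbb R_{\ge0}^V$ with $x\in S_e$ for all $e\in E$.\\
\textbf{Objective:} & Minimize $\sum_v w(v)x(v)$.
\end{tabular}
\medskip

\noindent
We write $x^*$ for an optimal solution and $\opt$ for its cost. We repeatedly
use the fact that
\begin{equation}\label{eq:witness}
p\notin S_e \text{ and } p'\in S_e
\quad\Longrightarrow\quad p'(v)>p(v)\text{ for some }v\in e.
\end{equation}

A feasible covering integer program
$\min\{w^Tz: Az\ge b,\ 0\le z\le u,\ z\text{ integral}\}$, with $A\ge0$ and
integral or infinite bounds $u$, is captured by
\[
S_e=\Bigl\{x:\sum_{v\in e}A_{e,v}\min\{\lfloor x(v)\rfloor,u(v)\}\ge b_e\Bigr\}.
\]
Setting $z(v)=\min\{\lfloor x(v)\rfloor,u(v)\}$ recovers an integral solution
of no greater cost. For a continuous variable, omit the floor. \MWHVC is the
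case where $A$ is the incidence matrix and $b=u=\one$.

\section{Distributed $(f+\eps)$-Approximation for Monotone Covering}
\subsection{Input}\label{sec:input}
We are given an instance in which edges have size at most $f$ and vertices have
degree at most $\Delta$, where $\Delta\ge3$. All nodes know $f$ and
$\eps\in(0,1]$. Vertex $v$ knows $w(v)$, and edge $e$ knows $S_e$. We discard
constraints that contain $0$, and isolated vertices output $0$.

In one round the edges learn the weights of their vertices. After replacing
$x(v)$ by $w(v)x(v)$, \emph{we may take all weights to be $1$}. The
\emph{scale} of $e$ is then $\tau_e\triangleq\min\{t:t\one\in S_e\}>0$.

\paragraph{Assumptions.}
For \congest only, we assume that (i) the original weights are integers of
value $n^{O(1)}$, (ii) $f$, $\Delta$, and $1/\eps$ are $n^{O(1)}$, and
(iii) $|\log\tau_e|=n^{O(1)}$ for every $e$. Condition (iii) holds, for
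example, for integer programs whose coefficients have $n^{O(1)}$ bits.

\subsection{Output}
Each vertex $v$ outputs its own coordinate $x(v)$ of a feasible solution.

\subsection{Communication Network}
We use the bipartite network of~\cite{BEKS18}. Its nodes are $V\cup E$, and $v$
is linked to $e$ when $v\in e$. As usual, local computation is not charged. The
algorithm of this section needs no identifiers and no knowledge of $n$ or
$\Delta$.

\subsection{Parameters and Variables}
\begin{itemize}
\item The only parameter is $\beta\triangleq\eps/(3f)$.
\item In iteration $i\ge0$, edge $e$ spends $\deal_i(e)$ on each of its
vertices. The deals of a terminated edge are $0$.
\item The \emph{rate} of $v$ is $D_i(v)\triangleq\sum_{e\ni v}\deal_i(e)$, and
its \emph{load} is $y_i(v)\triangleq\sum_{j=0}^iD_j(v)$.
\end{itemize}

\subsection{Notation}
Logarithms without a stated base are binary. Let $\lceil t\rceil_b$ be the
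least power $b^k\ge t$ with $k\in\mathbb Z$, and let $\lceil0\rceil_b=0$. The
rounded rates, the rounded loads, and the \emph{tentative solution} are
\[
\hat D_i(v)\triangleq\lceil D_i(v)\rceil_2,\qquad
\hat y_i(v)\triangleq\lceil y_i(v)\rceil_{1+\beta},\qquad
x_i(v)\triangleq(1+\beta)\hat y_i(v).
\]
A node is \emph{active} until it terminates.

\subsection{Algorithm \Cover}
\begin{enumerate}
\item Initialization. Put $y_{-1}=0$ and $\deal_{-1}(e)=1$, so that $D_{-1}(v)$
is the degree of $v$. These initial deals are never spent.
\item For $i=0,1,2,\dots$:
\begin{enumerate}
\item Each active vertex $v$ sends $\hat y_{i-1}(v)$ and $\hat D_{i-1}(v)$ to
its edges.
\item Each active edge $e$ with $x_{i-1}\in S_e$ notifies its vertices and
terminates.
\item\label{step:deal} Each remaining edge $e$ finds the largest
$\lambda\in\{2^k:k\in\mathbb Z\}$ such that
\[
\hat y_{i-1}+\lambda\hat D_{i-1}\notin S_e,
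\]
and calls it $\lambda_i(e)$. It sends
$\deal_i(e)\gets\lambda_i(e)\deal_{i-1}(e)$ to its vertices.
\item Each active vertex $v$ computes $D_i(v)$ and $y_i(v)$. If it has no
active edge left, it outputs $x_i(v)$ and terminates.
\end{enumerate}
\end{enumerate}

Step~\ref{step:deal} is well defined. Since
$\hat y_{i-1}\le x_{i-1}\notin S_e$ and $S_e$ is closed, every small enough
$\lambda$ qualifies. Since $\hat D_{i-1}(v)\ge\deal_{i-1}(e)>0$ for all
$v\in e$, every large enough $\lambda$ fails.

\paragraph{Termination.}
Section~\ref{sec:rounds} shows that every node terminates. The tentative
solution never decreases, so the output satisfies every constraint.

\paragraph{Execution in CONGEST.}
Appendix~\ref{app:congest} bounds the message lengths.

\section{Algorithm Analysis}
\subsection{Approximation Ratio}
Let $y$ be the final load vector, let $x$ be the output, and let
$P\triangleq\sum_{i\ge0}\sum_e\deal_i(e)$. The next claim takes the place of
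dual feasibility.

\begin{claim}\label{claim:packing}
$P\le\sum_v\min\{x^*(v),y(v)\}$. In particular, $P\le\opt$.
\end{claim}
\begin{proof}
By~\eqref{eq:witness}, we can charge each nonzero $\deal_i(e)$, $i\ge0$, to a
vertex $v\in e$ with
\[
\hat y_{i-1}(v)+\lambda_i(e)\hat D_{i-1}(v)<x^*(v).
\]
Fix a vertex $v$ that is charged. Its total charge is clearly at most $y(v)$.
Let $i$ be the last iteration in which it is charged. Each edge that charges
$v$ in that iteration has $\lambda_i(e)<(x^*(v)-y_{i-1}(v))/D_{i-1}(v)$. The
deals of these edges therefore sum to at most
\[
\frac{x^*(v)-y_{i-1}(v)}{D_{i-1}(v)}\sum_{e\ni v}\deal_{i-1}(e)
=x^*(v)-y_{i-1}(v).
\]
Earlier charges to $v$ sum to at most $y_{i-1}(v)$, so the total is at most
$x^*(v)$.
\end{proof}

\begin{corollary}\label{cor:ratio}
$\sum_vx(v)\le(f+\eps)P\le(f+\eps)\opt$.
\end{corollary}
\begin{proof}
We have $x\le(1+\beta)^2y\le(1+3\beta)y$ and $\sum_vy(v)\le fP$.
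\end{proof}

\subsection{Communication Rounds Analysis}\label{sec:rounds}
An iteration takes two rounds. Fix an edge $e$ that executes
Step~\ref{step:deal} in iterations $0,\dots,T$, where $T\ge1$. Our task is to
bound $T$. Write $\lambda_i=\lambda_i(e)$ and
$L\triangleq f\ln(1+1/\beta)=O(\Lambda)$.

\subsubsection{Raise or Stuck Iterations}
We first limit how much the deal can grow.

\begin{lemma}\label{lem:up}
We have $\deal_0(e)\ge\tau_e/(4\Delta)$ and $\deal_T(e)<\tau_e$. Consequently,
$\prod_{i=1}^T\lambda_i<4\Delta$.
\end{lemma}
\begin{proof}
By the maximality of $\lambda_0=\deal_0(e)$, the vector $2\lambda_0\hat D_{-1}$
lies in $S_e$. Its coordinates are at most $4\Delta\lambda_0$, which gives the
first inequality. The vector $\hat y_{T-1}+\lambda_T\hat D_{T-1}$ is not in
$S_e$, and its coordinates on $e$ are at least $\deal_T(e)$. This gives the
second.
\end{proof}

The next lemma is the hindsight argument. It limits the small multipliers.

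\begin{lemma}\label{lem:down}
$\sum_{i=1}^T\ln\bigl(1+\frac1{8\lambda_i}\bigr)\le L$.
\end{lemma}
\begin{proof}
Let $q=x_{T-1}$. Since $e$ did not terminate in iteration $T$, we have
$q\notin S_e$. For $v\in e$ and $-1\le j\le T-1$, put $s_j(v)=q(v)-y_j(v)$.
This quantity is nonincreasing in $j$, and
\[
s_{-1}(v)=(1+\beta)\hat y_{T-1}(v),\qquad
s_{T-1}(v)\ge\beta\hat y_{T-1}(v)>0.
\]
Hence $\Phi_j\triangleq\sum_{v\in e}\ln s_j(v)$ satisfies
$\Phi_{-1}-\Phi_{T-1}\le L$.

Let $1\le i\le T$. By the maximality of $\lambda_i$, we have
$\hat y_{i-1}+2\lambda_i\hat D_{i-1}\in S_e$. By~\eqref{eq:witness}, some
$v\in e$ satisfies
\[
4\lambda_iD_{i-1}(v)\ge2\lambda_i\hat D_{i-1}(v)>q(v)-\hat y_{i-1}(v).
\]
The right-hand side is at least $s_{i-1}(v)/2$, because
\[
\hat y_{i-1}(v)-y_{i-1}(v)\le\beta\hat y_{T-1}(v)\le q(v)-\hat y_{i-1}(v).
\]
It follows that
\[
\frac{s_{i-2}(v)}{s_{i-1}(v)}=1+\frac{D_{i-1}(v)}{s_{i-1}(v)}>1+\frac1{8\lambda_i}.
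\]
The other terms of $\Phi$ do not increase, so
$\Phi_{i-2}-\Phi_{i-1}\ge\ln(1+1/(8\lambda_i))$. Now sum over $i$.
\end{proof}

We borrow the following terms from~\cite{BEKS18}. Here the threshold $\alpha$
appears only in the analysis.

\begin{definition}
Let $\alpha\ge2$. Iteration $i\in\{1,\dots,T\}$ is a \emph{raise} iteration if
$\lambda_i\ge\alpha$, and a \emph{stuck} iteration otherwise.
\end{definition}

\begin{lemma}\label{lem:count}
For every $\alpha\ge2$, we have $T\le\log_\alpha(4\Delta)+37\alpha L$.
\end{lemma}
\begin{proof}
Suppose that there are $r$ raise iterations and $s$ stuck iterations. A stuck
iteration contributes at least $\ln(1+1/(8\alpha))\ge1/(9\alpha)$ to the sum in
Lemma~\ref{lem:down}, so $s\le9\alpha L$. By the same lemma, the product of
$1/\lambda_i$ over the stuck iterations is at most $8^s\exp(L)$.
Lemma~\ref{lem:up} now gives $\alpha^r\le4\Delta\cdot8^s\exp(L)$. Hence
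$r\le\log_\alpha(4\Delta)+3s+2L$, and the bound on $T=r+s$ follows.
\end{proof}

\subsubsection{Putting it Together}
\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $\Lambda=f\log(2f/\eps)$. On every Monotone Covering
instance with linear cost, rank at most $f$, and degree at most $\Delta$,
Algorithm \Cover deterministically computes an $(f+\eps)$-approximation in
\[
O\Bigl(\Lambda+\frac{\log\Delta}{\log(2+(\log\Delta)/\Lambda)}\Bigr)
\]
rounds. Under the assumptions of Section~\ref{sec:input}, it runs in \congest.
\end{theorem}
\begin{proof}
The ratio is given by Corollary~\ref{cor:ratio}. Put $t=(\log\Delta)/\Lambda$
and apply Lemma~\ref{lem:count} with $\alpha=2+\sqrt t$. Then
$\log\alpha\ge\frac12\log(2+t)$ and $\alpha=O(1+t/\log(2+t))$, which gives the
round bound. Message lengths are treated in Appendix~\ref{app:congest}.
\end{proof}

Since vertex cover in graphs is a special case, the lower bound
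of~\cite{KMW16} yields the following.

\begin{corollary}
For constants $f\ge2$ and $\eps\in(0,1]$, the round complexity of
$(f+\eps)$-approximate Monotone Covering with linear cost is
$\Theta(\log\Delta/\log\log\Delta)$ as a function of $\Delta$. The same holds
for covering integer programs with multiplicity constraints and at most $f$
variables per constraint.
\end{corollary}

\section{An Approximation Ratio Below $f$}
In this section $f\ge2$, the vertices have unique $O(\log n)$-bit identifiers,
and all nodes know $\Delta$ and a polynomial upper bound on $n$ and on the
identifiers. Let $H$ be the graph on $V$ in which two vertices are adjacent if
they share an edge of $G$. Its degree is at most $d\triangleq f\Delta$.
Appendix~\ref{app:is} proves the following lemma.

\begin{lemma}\label{lem:is}
There is an absolute integer constant $C\ge2$ with the following property.
Given weights $a(v)\ge0$, an independent set $I$ of $H$ with
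$a(I)\ge d^{-C}a(V)$ can be found deterministically in
$O(f\log d+f\log^*n)$ rounds. If each weight has an $O(\log n)$-bit encoding,
the algorithm runs in \congest.
\end{lemma}

Put $\theta\triangleq d^{-C}/8$. The algorithm has three steps.
\begin{enumerate}
\item Run \Cover with $\eps=\theta/3$, and wait until its round bound has
elapsed. Let $x$ be the result.
\item The \emph{move of $v$} subtracts $x(v)/4$ from coordinate $v$ and adds
$x(v)/(8d)$ to the coordinate of each neighbor of $v$ in $H$. Call $v$
\emph{loose} if this move, applied alone to $x$, keeps every edge $e\ni v$
satisfied. Each edge can test this for each of its vertices. Set $a(v)=x(v)$ if
$v$ is loose, and $a(v)=0$ otherwise.
\item Compute $I$ by Lemma~\ref{lem:is}, and apply the moves of all loose
vertices of $I$.
\end{enumerate}
An edge contains at most one vertex of $I$, and its other coordinates do not
decrease. If that vertex moves, they increase at least as much as under its
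move alone. The result is therefore feasible.

Let $X\triangleq\sum_vx(v)$ and $R\triangleq\sum_v\max\{x^*(v)-x(v),0\}$.

\begin{claim}\label{claim:loose}
$X\le(f+\eps)(\opt-R)$ and $a(V)\ge X-\frac43\opt-8d^2R$.
\end{claim}
\begin{proof}
Since $y\le x$, Claim~\ref{claim:packing} gives
$P\le\sum_v\min\{x^*(v),x(v)\}=\opt-R$. The first inequality now follows from
Corollary~\ref{cor:ratio}.

If $v$ is not loose, then~\eqref{eq:witness} shows that either
$x^*(v)>\frac34x(v)$, or some neighbor $u$ has $x^*(u)-x(u)>x(v)/(8d)$. The
values $x(v)$ of the first kind sum to at most $\frac43\opt$. Those of the
second kind sum to at most $8d^2R$, since each $u$ has at most $d$ neighbors.
\end{proof}

\begin{theorem}\label{thm:below}
Let $f\ge2$, and assume the identifiers and known bounds stated above. Monotone
Covering with linear cost can be approximated deterministically within
$f-(f\Delta)^{-C}/24$ in $O(f\log(f\Delta)+f\log^*n)$ rounds. Under the
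assumptions of Section~\ref{sec:input}, this holds in \congest.
\end{theorem}
\begin{proof}
The move of $v$ saves at least $x(v)/8$, so the final cost is at most
$X-\theta a(V)$. By Claim~\ref{claim:loose}, this is at most
\[
(1-\theta)(f+\eps)(\opt-R)+\tfrac43\theta\,\opt+8\theta d^2R.
\]
The coefficient of $R$ is nonpositive, because
$8\theta d^2\le1\le(1-\theta)f$. Since $f\ge2$, the coefficient of $\opt$ is at
most $f+\eps-2\theta+\frac43\theta=f-\theta/3$. The first step takes
$O(f\log d)$ rounds by Theorem~\ref{thm:main}, the second takes $O(1)$ rounds,
and Lemma~\ref{lem:is} bounds the third.
\end{proof}

\section{Submodular Costs}
\subsection{Input}
Now vertex $v$ owns a finite set $J_v$ of variables, each ranging over a
bounded interval $[0,K]$. It knows a continuous nondecreasing cost $c_v$ on
$[0,K]^{J_v}$ with $c_v(0)=0$ and
\[
c_v(p\vee p')+c_v(p\wedge p')\le c_v(p)+c_v(p').
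\]
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The
objective is $c=\sum_vc_v$. Constraint $e$ involves a set $J(e)$ of at most $f$
variables, and $S_e$ is a nonempty, closed, upward closed subset of
$[0,K]^{J(e)}$. Node $e$ is linked to the owners of these variables. Every
vertex has at most $\Delta$ links, and $f$, $\eps$, and $\Delta\ge3$ are known.

The \emph{Boolean case} has $K=1$, constraints that depend only on
$\lfloor x\rfloor$, and costs $c_v(p)=\int_0^1F_v(\{j:p(j)>t\})\,dt$, where
$F_v$ is a monotone submodular set function with $F_v(\emptyset)=0$. Rounding a
solution down makes it integral at no extra cost.

Let $\one_j$ be the unit vector of variable $j$. In one \local round, $e$
learns the functions $t\mapsto c(t\one_j)$ for $j\in J(e)$ and computes its
scale
\[
\tau_e\triangleq\min_{p\in S_e}\max_{j\in J(e)}c(p(j)\one_j).
\]

\subsection{Algorithm}
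Submodularity and monotonicity imply that, for every vector $z$,
\begin{equation}\label{eq:dr}
p\le p'\quad\Longrightarrow\quad c(p'\vee z)-c(p')\le c(p\vee z)-c(p).
\end{equation}
A \emph{purchase} of $j$ with budget $b$ replaces a vector $p$ by
$p\vee t\one_j$, for the largest $t\le K$ with $c(p\vee t\one_j)-c(p)\le b$.
This is the basic step of~\cite{KY13}, and the owner of $j$ can perform it
alone. It has two useful properties.
\begin{itemize}
\item[(P1)] By continuity, a purchase that leaves $j$ below $K$ increases the
cost by exactly $b$.
\item[(P2)] By~\eqref{eq:dr}, the result is nondecreasing in $p$. Hence lowering
the starting vector of a sequence of purchases, or omitting some of them, can
only lower the result.
\end{itemize}

Set $\alpha=\lceil\max\{4f/\eps,(\log\Delta)^{1/4}\}\rceil$, $y_0=0$, and
$\deal_0(e)=\tau_e/\Delta$. Edges report their deals to their vertices.
Iteration $i\ge1$ proceeds as follows.
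\begin{enumerate}
\item Starting from a copy of $y_{i-1}$, each vertex $v$ makes two \emph{trial
passes}, in a fixed order, over the pairs $(e,j)$ with $e$ active and
$j\in J(e)\cap J_v$. For each pair it purchases $j$. The budget is
$\deal_{i-1}(e)/\alpha$ in the first pass and $(\alpha-1/\alpha)\deal_{i-1}(e)$
in the second. Let $\ell_i$ be the vector after the first pass, and $h_i$ the
vector after both.
\item Let $x_i(j)$ be the maximum of $\ell_1(j),\dots,\ell_i(j)$ and of the
$\alpha^2$-th largest entry of $h_1(j),\dots,h_i(j)$. That entry is taken as $0$
if $i<\alpha^2$. Each active edge receives $x_i$ and $h_i$ on $J(e)$.
\item If $x_i\in S_e$, then $e$ terminates, and its deals are $0$ from iteration
$i$ on. Otherwise, if $h_i\notin S_e$, then $e$ \emph{raises}:
$\deal_i(e)=\alpha\deal_{i-1}(e)$. In the remaining case $e$ is \emph{stuck}:
$\deal_i(e)=\deal_{i-1}(e)/\alpha$.
\item Each vertex obtains its part of $y_i$ from $y_{i-1}$ by two \emph{real
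passes}. They repeat the trial passes, but omit terminated edges from both
passes and stuck edges from the second. A vertex with no active edge left
outputs its part of $x_i$.
\end{enumerate}
The real budgets of a pair $(e,j)$ in iteration $i$ sum to $\deal_i(e)$. Since
$x_i$ is nondecreasing in $i$, the output is feasible.

\subsection{Analysis}
\begin{lemma}\label{lem:subtime}
An edge that is active after iteration $T\ge1$ has
$T<\log_\alpha\Delta+2f\alpha^2$.
\end{lemma}
\begin{proof}
Suppose that $e$ raised $r$ times and was stuck $s$ times. We have
$x_T\notin S_e$, whereas $h_i\in S_e$ in every stuck iteration $i$. So each
stuck iteration has some $j\in J(e)$ with $h_i(j)>x_T(j)$. By the definition of
$x_T(j)$, each $j$ occurs fewer than $\alpha^2$ times. Thus $s<f\alpha^2$.

Next, suppose that $\deal_T(e)\ge\tau_e$, and let $p\in S_e$ attain $\tau_e$. By
(P1), the one or two purchases of $(e,j)$ whose budgets sum to $\deal_T(e)$
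would, alone and starting from $0$, bring $j$ to at least $p(j)$. By (P2), we
get $\ell_T\in S_e$ if $e$ is stuck in iteration $T$, and $h_T\in S_e$ if it
raises. Both are impossible, the first because $\ell_T\le x_T$. Hence
$\deal_T(e)<\tau_e$, so $\tau_e>0$ and $\alpha^{r-s}<\Delta$. The lemma follows
from $T=(r-s)+2s$.
\end{proof}

\begin{claim}\label{claim:subdual}
$\sum_e\deal_0(e)\le\opt$ and $\sum_{i\ge1}\sum_e\deal_i(e)\le\opt$.
\end{claim}
\begin{proof}
Each $e$ has a variable $j$ with $c(x^*(j)\one_j)\ge\tau_e$. Its owner $v$
satisfies $c_v(x^*)\ge\tau_e$ and plays this role for at most $\Delta$ edges.
This proves the first bound.

For the second, use the potential $\Psi(p)=c(p\vee x^*)-c(p)$ of~\cite{KY13},
evaluated along the real purchases. It starts at $\opt$, is nonnegative, and
never increases by~\eqref{eq:dr}. If $e$ raises in iteration $i$, choose
$j\in J(e)$ with $h_i(j)<x^*(j)$. If $e$ is stuck, then $\ell_i\notin S_e$, and
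we choose $j$ with $\ell_i(j)<x^*(j)$. By (P2), each real purchase of $(e,j)$ in
this iteration leaves $j$ below $x^*(j)\le K$. It does not change $p\vee x^*$,
and by (P1) it increases $c(p)$ by its whole budget. These purchases therefore
decrease $\Psi$ by $\deal_i(e)$ in total.
\end{proof}

\begin{lemma}\label{lem:subratio}
The output costs at most $(f+4f/\alpha)\opt$.
\end{lemma}
\begin{proof}
Let $N$ be the last iteration in the network. For the analysis, let finished
vertices continue with empty passes. The output is then at most $x_N$. Put
$Q_i=f\sum_e\deal_{i-1}(e)$. Claim~\ref{claim:subdual} gives
$c(y_N)\le f\,\opt$ and $\sum_iQ_i\le2f\,\opt$.

The function $g(p)=c(p\vee y_N)-c(y_N)$ is nonnegative, nondecreasing, and
submodular. In particular, $g(p\vee p')\le g(p)+g(p')$. By~\eqref{eq:dr} and the
trial budgets,
\[
g(\ell_i)\le c(\ell_i)-c(y_{i-1})\le Q_i/\alpha,\qquad
g(h_i)\le c(h_i)-c(y_{i-1})\le\alpha Q_i.
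\]
Feed $h_1,\dots,h_N$ into a sorting network whose comparators map $(p,p')$ to
$(p\vee p',p\wedge p')$. Its outputs $h^{(1)}\ge\dots\ge h^{(N)}$ are the
coordinatewise order statistics; put $h^{(k)}=0$ for $k>N$. No comparator
increases the sum of the $g$-values. Hence
$\alpha^2g(h^{(\alpha^2)})\le\sum_ig(h_i)\le\alpha\sum_iQ_i$. Since
$x_N=h^{(\alpha^2)}\vee\bigvee_i\ell_i$, we conclude that
\[
c(x_N)\le c(y_N)+g(x_N)\le f\,\opt+\frac2\alpha\sum_iQ_i
\le\Bigl(f+\frac{4f}\alpha\Bigr)\opt.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sub}
Let $\eps\in(0,1]$. For monotone constraints on at most $f$ variables, a cost
that is a sum of submodular vertex costs as above, and known $\Delta$, an
$(f+\eps)$-approximation can be computed deterministically in
$O(\log\Delta/\log\log\Delta+f^3/\eps^2)$ \local rounds. In the Boolean case
this holds in \congest, provided that $f=O(\log n)$, the singleton costs are
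integers, and these costs, $\Delta$, and $1/\eps$ are $n^{O(1)}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:subratio} gives the ratio. In Lemma~\ref{lem:subtime}, we have
$\log_\alpha\Delta=O(\log\Delta/\log\log\Delta)$ and
$f\alpha^2=O(f^3/\eps^2+f\sqrt{\log\Delta})$. Finally,
$f\sqrt{\log\Delta}\le f^3+(\log\Delta)^{3/4}$. Message lengths are treated in
Appendix~\ref{app:congest}.
\end{proof}

\appendix
\section{Finding a Heavy Independent Set}\label{app:is}
Faour et al.~\cite{FGGKR23} find an independent set with an $\Omega(1/d)$
fraction of the weight in $O(\log^2d+\log^*n)$ rounds on a graph of degree $d$.
We use their method of conditional expectations over weighted defective
colorings, whose construction is due to~\cite{Kuh09,KS18}. Accepting a
polynomial loss and arranging the steps recursively saves a factor of $\log d$.

\begin{proof}[Proof of Lemma~\ref{lem:is}]
In one \emph{step}, each vertex sends one message, tagged with its identifier,
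to all its neighbors in $H$. The edges of $G$ can relay a step in $O(f)$ rounds.
First, neighbors exchange their weights. Then we run Linial's
algorithm~\cite{Lin92}, which properly colors $H$ with $O(d^2)$ colors in
$O(\log^*n)$ steps and sends only colors.

For $k\ge0$, put $A_k=8^{2^k}$, $B_k=4\cdot16^{2^k}$, and $q_k=4B_k$. Then $q_k$
is a power of two, and
\[
A_{k+1}=A_k^2,\qquad B_{k+1}=(B_k/2)^2,\qquad q_{k+1}\le q_k^2.
\]
We construct a procedure $\mathcal P_k$. Its input is a subgraph $F$ of $H$ on a
vertex set $U$, a proper coloring of $F$ with $q_k^2$ colors, and nonnegative
weights $a$ on vertices and $b$ on edges. Write $b(U')$ for the weight of the
edges of $F$ inside $U'$. In $O(2^k)$ steps, $\mathcal P_k$ returns
$U'\subseteq U$ with
\begin{equation}\label{eq:is}
A_ka(U')-B_kb(U')\ge a(U)-b(U).
\end{equation}

For $k=0$, we have $A_0=8$ and $B_0=64$. If each vertex is kept independently
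with probability $1/8$, then~\eqref{eq:is} holds with equality in expectation.
Process the $q_0^2=O(1)$ color classes in turn, and let each vertex make a
choice that does not lower the conditional expectation. Vertices of one color
share no term of the objective, so they may choose together.

To construct $\mathcal P_{k+1}$, identify the at most $q_k^4$ colors with
distinct polynomials of degree at most $3$ over $\mathbb F_{q_k}$. Let $\pi_v$
be the polynomial of $v$. Vertex $v$ chooses $z_v\in\mathbb F_{q_k}$ to minimize
the weight of its edges $uv$ with $\pi_u(z_v)=\pi_v(z_v)$. Distinct polynomials
agree in at most three points, so the minimum is at most a $3/q_k$ fraction of
the edge weight at $v$. Give $v$ the temporary color $(z_v,\pi_v(z_v))$. A
monochromatic edge is counted at both endpoints. The monochromatic edges
therefore weigh at most $3b(U)/q_k\le b(U)/B_k$ in total.

Omit these edges, and run $\mathcal P_k$ with the temporary colors and the
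weights $a$ and $b/2$. The right-hand side of~\eqref{eq:is} for this call is at
least $a(U)-b(U)/2$. Restoring the omitted edges lowers the left-hand side by at
most $b(U)/2$. So the returned set $U_1$ satisfies
\[
A_ka(U_1)-(B_k/2)\,b(U_1)\ge a(U)-b(U).
\]
Repeat the recoloring and the call on $F[U_1]$, starting from the proper
coloring and the weights $A_ka$ and $(B_k/2)b$. This gives~\eqref{eq:is} for
$k+1$. The step counts obey $t_{k+1}=2t_k+O(1)$, so $t_k=O(2^k)$.

Choose the least $k$ for which $B_k/A_k=4\cdot2^{2^k}\ge d$ and $q_k^2$ is at
least the number of colors of $H$. Then $2^k=O(\log d)$ and $A_k=d^{O(1)}$. Run
$\mathcal P_k$ on $H$ with $b(uv)=\min\{a(u),a(v)\}/d$, for which
$b(V)\le a(V)/2$. Delete the lighter endpoint of every edge inside $U'$,
breaking ties by identifiers. The remaining set $I$ is independent, and
\[
a(I)\ge a(U')-d\,b(U')\ge a(U')-\frac{B_k}{A_k}b(U')\ge\frac{a(V)}{2A_k}.
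\]
All weights in the recursion are known multiples of the initial weights. Only
colors and membership bits need to be sent after the first step.
\end{proof}

\section{Adaptation to the CONGEST model}\label{app:congest}
\begin{enumerate}
\item In Algorithm \Cover, every number sent after the weights is $0$, a power
of $2$, or a power of $1+\beta$. We send its exponent. Apply
Lemmas~\ref{lem:up} and~\ref{lem:down} to the iterations up to $i$. They show
that a nonzero deal satisfies
\[
\frac{\tau_e}{4\Delta\cdot8^i\exp(L)}\le\deal_i(e)<\tau_e.
\]
By Lemma~\ref{lem:count} and the size assumptions, the number of iterations is
$n^{O(1)}$. Hence every nonzero deal, rate, and load has a logarithm of absolute
value $n^{O(1)}$. Since $1/\beta=n^{O(1)}$, all exponents have $O(\log n)$ bits.

\item In Theorem~\ref{thm:below}, we have $1/\eps=d^{O(1)}=n^{O(1)}$. The values
$x(v)$ and $a(v)$ are sent as exponents, and each test of a move is answered by
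one bit. A vertex computes its output from these values and from the membership
of its neighbors in $I$.

\item In the Boolean case of Theorem~\ref{thm:sub}, an edge collects its
singleton costs in $O(f)$ rounds. Its scale $\tau_e$ is $0$ or one of these
integers, and it is sent once. In each iteration, the edge needs only the bits
$\lfloor x_i(j)\rfloor$ and $\lfloor h_i(j)\rfloor$, at most $2f$ in total. It
replies with one of three symbols, from which its vertices update the deal.
\end{enumerate}
\end{document}
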